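\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rej}{Rej}
\DeclareMathOperator{\Des}{Des}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{\bf Polylogarithmic Relaxations of Fairness and Non-Wastefulness
Under Bounded Regional Constraints with Regional Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-sided matching markets in which colleges are grouped into disjoint regions, each with its own hereditary constraint and one priority order. Refugee resettlement, daycare assignment and admissions with type-specific quotas have this form, and stable matchings need not exist in them. The standard remedies either change the capacities or dismiss a whole class of complaints, however many students raise them. We keep the constraints exact and bound the number of complaints instead. Suppose that regions have bounded size and bounded sensitivity, as holds for a fixed number of knapsack constraints with bounded integer coefficients. Our main theorem shows that some feasible matching has only $O(\log^4 m)$ blocking students at each of the $m$ colleges, whatever the number of students, the capacities and the preferences. The count includes both justified envy and claims on empty seats. We also show that $\Omega(\log m)$ is unavoidable, already for families of sizes one and two, and that the count can be linear in the number of students without regional priorities or without bounded sensitivity. Finally, under the assumptions of the main theorem, a fully non-wasteful matching exists in which only $O(m)$ students block in total. These are existence results, and we do not give polynomial-time algorithms.
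\end{abstract}

\section{Introduction}

Many matching markets limit their institutions by more than a head count. A locality that receives refugee families has limited housing, school places and medical services, and families use these in different amounts \citep{ACGS18,DKT23}. A daycare center needs more staff for an infant than for a five-year-old \citep{KK24}. Several college programs may draw on one common quota \citep{BFIM10}. All of these constraints are \emph{hereditary}, meaning that removing students never destroys feasibility. Under hereditary constraints the two parts of stability, \emph{fairness} and \emph{non-wastefulness}, can be incompatible \citep{KK17}.

\citet{WSKY26} propose to relax both parts by one integer $k$. A matching satisfies ER-$k$ if no student is envied by more than $k$ others. It satisfies NW-$k$ if every claim on an empty seat meets more than $k$ objections. They prove that the two notions are always compatible. The two guarantees are of different kinds, however. ER-$k$ limits how many students are wronged at a college, whereas NW-$k$ gives a reason to dismiss each claim and does not limit how many are dismissed. For any fixed $k$, their algorithm can return a matching in which nearly every student has a claim (Example~\ref{ex:claims}).

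This paper asks whether both kinds of violation can be made \emph{rare}. Is there a feasible matching in which, at every college, at most $k$ students have either justified envy or a claim, with $k$ far smaller than the market? We call the requirement \emph{stability up to $k$ applicants} (ST-$k$). It also counts the students who could enter by displacing several lower-priority students.

Nothing of this kind is possible if colleges that share a constraint rank students in unrelated ways. We therefore study \emph{regional} instances, in which the colleges are partitioned into regions, and each region has its own hereditary constraint and one priority order. A refugee locality is a region with one college for each type of family. Two parameters matter. The first is the largest number $\tau$ of colleges in a region. The second is the \emph{sensitivity} $\Delta$, the largest number of admission decisions in a region that the withdrawal of one applicant can change. For $d$ resources and integer requirements at most $w$, both are bounded in terms of $d$ and $w$ alone.

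Our contributions are the following. Throughout, $n$ is the number of students and $m$ is the number of colleges.

First, we prove that every regional instance has a feasible ST-$k$ matching with
\[
k=O\bigl(\tau^3\Delta\log^4(2m\Delta)\bigr)
\]
(Theorem~\ref{thm:main}). The bound does not depend on $n$, on the capacities or on the lengths of the preference lists. In particular, for fixed $d$ and $w$, every refugee resettlement market has a matching that respects all capacities and puts each locality in only polylogarithmically many blocking pairs. We know of no earlier guarantee of this kind, even for one resource and families of sizes one and two.

Second, we show that polylogarithmic growth is the right order, up to the exponent. With sizes one and two, $k=\Omega(\log m)$ can be necessary. The dependence on $\Delta$ is optimal up to logarithmic factors, and the assumption of one priority order per region cannot be dropped (Theorem~\ref{thm:lower}).

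Third, we show that every regional instance has a fully non-wasteful matching in which at most $10\tau^2\Delta m$ students take part in any blocking contract (Theorem~\ref{thm:nw}). For fixed $\tau$ and $\Delta$, the envy needed to remove all waste is thus independent of $n$.

The main difficulty is that a single unfilled seat can be claimed by arbitrarily many students. A fractional solution must therefore be rounded with \emph{no} error in the loads. Correcting the errors one college at a time does not work, because the displaced students may all turn to the same college. We build room for the corrections into the fractional solution. Every student is split into layers of geometrically decreasing mass, and every college lets a little of each layer pass. The result is so well connected that the rounding errors of different regions can be made to cancel.

\section{Related Work}

One line of work keeps the constraints and changes which complaints are legitimate. It includes weak stability \citep{KK17}, fair matchings \citep{KK24}, interference-free matchings \citep{DKT23}, cutoff stability \citep{ABB24}, and the notions of \citet{ACSY26} for markets with siblings. \citet{CKL24} bound the number of peers whom a student envies. The closest work, and our starting point, is that of \citet{WSKY26}, from whom we take the model and the idea of bounding envy college by college. Most of these notions come with efficient algorithms, and several cover constraints that we do not. They do not bound the envious students and the claimants simultaneously.

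A second line keeps stability and changes the capacities slightly. This has been done for sizes \citep{DGI06}, budgets \citep{KI17}, couples \citep{NV18}, multidimensional knapsack constraints \citep{NNT21} and common quotas \citep{Csaji25}. We share with several of these papers the plan of rounding a fractional fixed point, but their conclusions do not give ours. Measured against the true capacities, a reduced capacity leaves a seat that any number of students may claim. An increased capacity requires evictions, and all evicted students may block with one college. Other relaxations limit the gain of a deviating hospital \citep{KI18} or let the market grow with a fixed number of firms \citep{CKK19}.

A third line counts blocking pairs \citep{ABM06}. \citet{GM26} minimize the largest number of blocking pairs that contain any one agent. They prove an $\Omega(\log n)$ lower bound for the roommates problem by nesting odd groups in a ternary hierarchy. Our logarithmic lower bound uses such a hierarchy together with a gadget that forces even loads.

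Our rounding combines known tools. These are the halving method of \citet{LSV86}, the vector balancing theorem of \citet{Ban98}, the normalization used in spectral sparsification \citep{SS11,RR20}, and sampling analyzed through cuts \citep{Karger99,GKK10}. The new ingredient is the layered fractional matching of Section~\ref{sec:layers}, which makes these tools applicable.

\section{Preamble}

\subsection{Model}

There are a set $S$ of $n\ge1$ students, a set $C$ of $m\ge1$ colleges, and a set $X\subseteq S\times C$ of mutually acceptable contracts. Student $s$ has a strict preference $\succ_s$ over the colleges $c$ with $(s,c)\in X$, and prefers each of them to being unmatched, written $\emptyset$. College $c$ has a strict priority order $\succ_c$. A \emph{matching} is a set $Y\subseteq X$ with at most one contract per student, and $Y_s$ denotes the assignment of $s$. The \emph{load vector} $\nu(Y)\in\mathbb{Z}_+^C$ counts the students at each college, and $e_c$ is the unit vector of $c$.

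A set $F$ of load vectors is \emph{hereditary} if it contains $\mathbf 0$ and is closed under decreasing coordinates within $\mathbb{Z}_+$. A matching $Y$ is \emph{feasible} if $\nu(Y)\in F$.

\subsection{Regional Hereditary Constraints}

\begin{definition}[Regional Instance]
An instance is \emph{regional} if $C$ is partitioned into \emph{regions} as follows.
\begin{enumerate}
\item Each region $r$ has a hereditary set $F_r\subseteq\mathbb{Z}_+^r$, and $F=\prod_r F_r$.
\item Each region $r$ has a strict order $\succ_r$ on $S$, which all its colleges use as their priority order.
\end{enumerate}
For $c\in r$, let $\rho_c(s)\in\{1,\dots,n\}$ be the rank of $s$ in $\succ_r$, with rank $1$ the highest.
\end{definition}

The orders of different regions may be unrelated. A \emph{request sequence} for $r$ is a finite sequence of colleges of $r$. The \emph{greedy rule} starts from the load $\mathbf 0$ and grants each request in turn if the resulting load lies in $F_r$.

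\begin{definition}[Sensitivity]
Let $\Delta\ge1$. The set $F_r$ has \emph{sensitivity at most $\Delta$} if deleting one request from any request sequence changes the set of granted requests in at most $\Delta$ places. The deleted request counts as one of them if it was granted.
\end{definition}

\subsection{Connection with Other Distributional Constraints}
\label{sec:connection}

\begin{proposition}[Knapsack Constraints]
\label{prop:knapsack}
Let $F_r=\{\nu : A\nu\le b\}$, where $A$ has $d$ rows with entries in $\{0,1,\dots,w\}$ and $b\in\mathbb{Z}_+^d$. Then $F_r$ has sensitivity at most $3(w+1)^d$.
\end{proposition}

\begin{proof}
Compare the runs with and without the deleted request. If that request was refused, the runs agree. Otherwise count it as the first disagreement. Every later disagreement is a request that one run grants and the other refuses because of some row. Charge it to such a row.

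Order the charged rows by the time of their first charge. Let $N_i$ be one plus the total charge to the first $i$ of them, so that $N_0=1$. Just before the $i$-th row is first charged, there have been at most $N_{i-1}$ disagreements. At that moment the unused capacity of this row is less than $w$ in one run, and hence less than $w+wN_{i-1}$ in the other. Each request charged to the row uses at least one unit of it in one of the runs. Thus $N_i\le N_{i-1}+w(N_{i-1}+2)$, that is, $N_i+2\le(w+1)(N_{i-1}+2)$. At most $d$ rows are charged, and the bound follows.
\end{proof}

\paragraph{Refugee Resettlement.}
Each locality has capacities for $d$ resources and a priority order over families. Each family has a requirement vector in $\{0,\dots,w\}^d$, which may depend on the locality. We represent a locality by a region with one college for each requirement vector, and give each family a contract only with the college of its own vector. Regions then have at most $(w+1)^d$ colleges, and Proposition~\ref{prop:knapsack} applies. The case $d=1$ is matching with sizes \citep{MM10}.

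\paragraph{Daycare and Diversity Constraints.}
Teacher--child ratios of $1/3$, $1/6$, $1/20$ and $1/30$ amount to sizes $20$, $10$, $3$ and $2$, provided that children apply individually. A capacity together with upper quotas on $d-1$ possibly overlapping student types is the case $w=1$.

\paragraph{Common Quotas.}
Disjoint groups of colleges, each with a common priority order and with individual and common quotas, form a regional instance directly. Here a student may rank several colleges of the same region.

\subsection{Fundamental Properties}

Fix a feasible matching $Y$. Student $s$ \emph{desires} $c$ if $(s,c)\in X$ and $c\succ_s Y_s$.

\begin{definition}[Envy and Claims]
Let $s$ desire $c$. She has \emph{justified envy} at $c$, toward $s'$, if $(s',c)\in Y$ and $s\succ_c s'$. She \emph{claims an empty seat} at $c$ if moving her to $c$, with no other change, gives a feasible matching. The matching is \emph{fair} if there is no justified envy and \emph{non-wasteful} if there is no claim.
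\end{definition}

Following \citet{WSKY26}, $Y$ satisfies \emph{ER-$k$} if no student is the object of justified envy of more than $k$ students. A student $s'$ \emph{objects} to a claim of $s$ at $c$ if $s'\succ_c s$ and $s'$ desires $c$ but has no claim there. The matching satisfies \emph{NW-$k$} if every claim meets more than $k$ objections.

\begin{definition}[Blocking Contract]
In a regional instance, a contract $(s,c)$ with $c\in r$ \emph{blocks} $Y$ if $s$ desires $c$ and $\nu+e_c\in F_r$, where $\nu$ is the load vector of the students assigned to $r$ who have strictly higher priority than $s$.
\end{definition}

In refugee resettlement this is the usual blocking pair, in which the family fits after some lower-priority families, possibly none, are removed. By heredity, if $s$ has justified envy or a claim at $c$, then $(s,c)$ blocks.

\section{Bounding Envy and Waste Simultaneously}

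\subsection{Stability up to $k$ Applicants (ST-$k$)}

\begin{example}[ER-$k$ and NW-$k$ Allow Many Claims]
\label{ex:claims}
One region has two colleges and the constraint $\nu_1+\nu_2\le t$. Its $k+1$ highest-priority students accept only $c_2$. Another $t$ students accept both colleges and prefer $c_2$. Assigning these $t$ students to $c_1$ is fair. It also satisfies NW-$k$, since the first $k+1$ students object to every claim. The $k$-admissible cutoff algorithm of \citet{WSKY26} processes $c_1$ first and returns this matching. Yet $n-k-1$ students claim a seat at $c_2$.
\end{example}

\begin{definition}[Stability up to $k$ Applicants (ST-$k$)]
A feasible matching in a regional instance satisfies \emph{ST-$k$} if every college belongs to at most $k$ blocking contracts.
\end{definition}

Equivalently, nothing blocks once at most $k$ unused contracts per college are deleted. An ST-$k$ matching satisfies ER-$k$ and has at most $k$ claimants at each college. It need not satisfy NW-$k$, because its few claims may meet no objection.

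\subsection{Existence and Tightness}

We now state our main result. It is proved in Sections~\ref{sec:fractional} and~\ref{sec:rounding}.

\begin{theorem}
\label{thm:main}
Consider a regional instance in which every region has at most $\tau$ colleges and sensitivity at most $\Delta$. There is a feasible matching that satisfies ST-$k$ for
\[
k=O\bigl(\tau^3\Delta\,\log^3(2m)\,\log(2m\Delta)\bigr),
\]
where the implied constant is absolute.
\end{theorem}

The encoding of Section~\ref{sec:connection} gives the following consequence.

\begin{corollary}
Fix $d$ and $w$. Every refugee resettlement market with $M\ge2$ localities, $d$ resources and requirements in $\{0,\dots,w\}$ has a feasible matching in which each locality belongs to $O(\log^4 M)$ blocking pairs.
\end{corollary}

The next theorem shows the limits of such a guarantee.

\begin{theorem}
\label{thm:lower}
Let $h,t\ge1$ be integers.
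\begin{enumerate}
\item[(a)] There is an instance of matching with sizes one and two, with $m=4\cdot3^h$, in which ST-$k$ is impossible for $k<h/3$.
\item[(b)] There is a regional instance with $m=3$, $n=5t$, $\tau=2$ and sensitivity at most $12t+3$ in which ST-$k$ is impossible for $k<t/2$.
\item[(c)] There is an instance with $n=4t$, two colleges with different priority orders, and the single constraint $\nu_1+\nu_2\le t$, in which every feasible matching has a college where at least $t/2$ students have justified envy or a claim.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Call students of size one \emph{singles} and students of size two \emph{doubles}. Take a complete ternary tree of height $h$. Each leaf $i$ has two regions $P_i$ and $Q_i$, a set $A_i$ of $h$ singles, and a set $B_i$ of $h+1$ singles. Let $G=(2h+1)3^h$ be the total number of singles. Every region has one college for each size, capacity $2G$, and $G+h$ doubles who accept only that region.

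Members of $A_i$ rank $Q_i$ first and $P_i$ second. Members of $B_i$ rank $P_i$ first and $Q_i$ second. Both groups then rank the other regions $P_j$ by increasing tree distance from $i$. Among acceptable students, the priorities are
\[
P_i:\ \text{singles outside }B_i\ \succ\ \text{doubles}\ \succ\ B_i,
\qquad
Q_i:\ B_i\ \succ\ \text{doubles}\ \succ\ A_i .
\]
So each region has at least $h$ \emph{low} singles, who rank it first and come after its doubles.

Consider an ST-$k$ matching with $k<h$. Suppose that a region holds an odd number of singles, so that a unit of its capacity is unused. If it holds no low single, all its low singles claim that unit. If it holds one, then each of its unmatched doubles blocks, and there are at least $h$ of these. Hence every region holds an even number of singles.

A \emph{$j$-cluster} is the set of leaves below a node of height $j$. Call a single \emph{$j$-displaced} if she is not assigned within her own $j$-cluster. Each $j$-cluster is home to an odd number of singles and hosts an even number. It is therefore the home or the host of a $j$-displaced single, so at least $3^{h-j}/2$ singles are $j$-displaced.

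For $1\le j\le h$, a $j$-displaced single blocks with $P_i$ for each of the $2\cdot3^{j-1}$ leaves $i$ that lie in her $j$-cluster but not in her $(j-1)$-cluster. Indeed, she desires $P_i$, and only singles precede her there. Summing over $j$ gives at least $h3^{h-1}$ distinct blocking contracts at $3^h$ colleges. Thus $k\ge h/3$.

(b) One region has colleges $c_1,c_2$ with $\nu_1+4t\nu_2\le5t$. The other has college $c_3$ with $\nu_3\le2t$. Proposition~\ref{prop:knapsack} gives the bound on the sensitivity. There are groups $A$ and $B$ of $2t$ students each and a group $D$ of $t$ students. Members of $A$ rank $c_3\succ c_1$, members of $B$ rank $c_1\succ c_3$, and members of $D$ accept only $c_2$. The first region ranks $A\succ D\succ B$, and the second ranks $B\succ A$.

If $c_2$ is occupied, then at least $t$ members of $A\cup B$ are unmatched. Those in $A$ block with $c_1$ and those in $B$ block with $c_3$, so we are done. Now let $c_2$ be empty. If at most $t$ members of $A$ are at $c_1$, then all of $D$ blocks with $c_2$. If at least $t/2$ members of $B$ are not at $c_1$, then they all claim a seat there. In the remaining case $c_3$ holds fewer than $3t/2$ students, and the more than $t$ members of $A$ at $c_1$ claim a seat at $c_3$.

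(c) We scale up the example of \citet{KK17}. There are groups $G_1$ and $G_2$ of $2t$ students each, and everyone accepts both colleges. Group $G_i$ has the higher priority at $c_i$ and prefers the other college. If fewer than $t$ students are matched, all unmatched students have claims. If some student has her first choice, at least $t$ unmatched members of the other group envy her. Otherwise each of the $t$ matched students claims a seat at her first choice.
\end{proof}

\section{Layered Fractional Cutoffs}
\label{sec:fractional}

In this section we construct the fractional matching that will be rounded. Fix an instance as in Theorem~\ref{thm:main}. We may assume $\tau\le m$, and we put $R=\tau^2\Delta$.

\subsection{Cutoffs and Slots}

We use real cutoffs, as in the continuum model of \citet{AL16}, but measure them in ranks. Let $p\in[0,n]^C$. In a region $r$, sort the cutoffs as $b_1\le\dots\le b_{|r|}$ and put $b_0=0$. For $c\in r$ and $1\le j\le|r|$, the \emph{slot} $v=(c,j)$ has the interval
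\[
I_v=(b_{j-1},b_j]\cap(0,p_c].
\]
Since $p_c$ is one of the $b_i$, a nonempty $I_v$ implies $b_j\le p_c$. Let $V$ be the set of all slots and $V_r$ the set of slots of $r$. Then $|V|\le m\tau$ and $|V_r|\le\tau^2$. Students compare slots by their colleges.

For $v=(c,j)$, let $\lambda(s,v)$ be the length of $I_v\cap(\rho_c(s)-1,\rho_c(s)]$ if $(s,c)\in X$, and $0$ otherwise. This is continuous in $p$. The sum $\sum_j\lambda(s,(c,j))$ is at most $1$, and it equals $1$ when $(s,c)\in X$ and $\rho_c(s)\le p_c$. In the latter case we call $s$ \emph{eligible} for $c$. A \emph{seating} places each student either at $\emptyset$ or in a slot $v$ with $\lambda(s,v)>0$. Every seating defines a matching.

For $u\in\mathbb{Z}_+^V$, let each region run its greedy rule on a sequence with $u_{(c,j)}$ requests for $c$ from each slot $(c,j)$. Slots are processed by increasing $j$, with ties broken in a fixed order. Let $g_v(u)$ be the number of granted requests of slot $v$.

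For real $u\ge0$, let $\hat u$ be obtained by rounding each coordinate independently to its floor or ceiling, with mean $u$. We call the possible values of $\hat u$ the \emph{roundings} of $u$. Put $g(u)=\E\,g(\hat u)$. This extension is continuous and satisfies $0\le g(u)\le u$. The number of refusals at $c$ is
\[
\Rej_c(u)=\sum_j\bigl(u_{(c,j)}-g_{(c,j)}(u)\bigr)=\E\,\Rej_c(\hat u).
\]

Write $\|\cdot\|_r$ for the $\ell_1$-norm on $V_r$. For integer vectors $u,u'$ and $c\in r$, the sensitivity bound gives
\begin{equation}
\label{eq:lip}
\|g(u)-g(u')\|_r\le\Delta\|u-u'\|_r,
\qquad
|\Rej_c(u)-\Rej_c(u')|\le2\Delta\|u-u'\|_r .
\end{equation}
Consequently, any two roundings $u',u''$ of a real vector $u$ satisfy
\begin{equation}
\label{eq:diam}
\|g(u')-g(u'')\|_r\le R,
\qquad
|\Rej_c(u')-\Rej_c(u)|\le2R .
\end{equation}

The next lemma shows that one refusal protects a college against all students below its cutoff, provided that the loads are met exactly.

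\begin{lemma}
\label{lem:certificate}
Let $u\in\mathbb{Z}_+^V$ vanish on the slots with empty intervals. Suppose that a seating puts exactly $g_v(u)$ students in each slot $v$. Then its matching is feasible. Moreover, if $c\in r$ and $\Rej_c(u)>0$, then the load vector $\nu$ of the students in $r$ of rank at most $\lceil p_c\rceil$ satisfies $\nu+e_c\notin F_r$.
\end{lemma}

\begin{proof}
The final load of the greedy rule is feasible. Suppose that a request of slot $(c,j)$ was refused. Then $I_{(c,j)}$ is nonempty, so $b_j\le p_c$. All requests granted before the refusal belong to slots with index at most $j$. Students seated in such slots have rank at most $\lceil b_j\rceil\le\lceil p_c\rceil$. So the load at the time of the refusal is at most $\nu$, and the claim follows from heredity.
\end{proof}

\begin{definition}[Balanced Pair]
A pair $(p,u)$ with $u\in\mathbb{R}_+^V$ is \emph{balanced} if $u$ vanishes on the slots with empty intervals and, for every $c$, we have $\Rej_c(u)\le5R$, with equality if $p_c<n$.
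\end{definition}

Balanced pairs arise from the update
\begin{equation}
\label{eq:update}
p_c\ \mapsto\ \min\bigl\{n,\ \max\{0,\ p_c+5R-\Rej_c(u)\}\bigr\}.
\end{equation}
Suppose that $u$ vanishes on the slots with empty intervals and that \eqref{eq:update} leaves $p$ unchanged. Then $p_c\neq0$, because $p_c=0$ forces $\Rej_c(u)=0$. Hence $(p,u)$ is balanced.

\subsection{The Layered Construction}
\label{sec:layers}

A \emph{fractional seating} is a nonnegative array $y$ on $S\times(V\cup\{\emptyset\})$ with row sums $1$, such that $y(s,v)>0$ for a slot $v$ only if $\lambda(s,v)>0$. For any nonnegative array with this support property, define
\[
\Des_c(y)=\sum_{s\text{ eligible for }c}\ \ \sum_{v\in V\cup\{\emptyset\}:\ c\succ_s v}y(s,v).
\]
For a seating, this is the number of eligible students who desire $c$.

Given a fractional seating $y$, let $x_v=\sum_s y(s,v)$ and $V_+=\{v\in V:x_v>0\}$. For $v\in V_+$, let $\pi_v=y(\cdot,v)/x_v$, which is a probability vector on $S$, and let $\Gamma_v=\diag(\pi_v)-\pi_v\pi_v^{\top}$. Define the $S\times S$ matrix
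\begin{equation}
\label{eq:L}
L=\diag\bigl(y(\cdot,\emptyset)\bigr)+\sum_{v\in V_+}x_v\Gamma_v
=I-\sum_{v\in V_+}x_v\pi_v\pi_v^{\top}.
\end{equation}
For $f\in\mathbb{R}^S$ we then have
\begin{equation}
\label{eq:energy}
f^{\top}Lf=\sum_s y(s,\emptyset)f_s^2+\sum_{v\in V_+}\sum_s y(s,v)\bigl(f_s-\langle\pi_v,f\rangle\bigr)^2 .
\end{equation}
Thus $L$ is the Laplacian, grounded at $\emptyset$, of a network that links students who share a slot. Property (iii) below says that the occupants of every slot are well connected to $\emptyset$ in this network. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{proposition}
\label{prop:fractional}
Let $H=\lceil\log_2(|V|+1)\rceil$ and $K\ge1$. Put
\[
\delta=2(H+1)/K,\qquad k_0=\tau(H+1)K+K+5R .
\]
There are a balanced pair $(p,u)$ and a fractional seating $y$ for $p$ such that
\begin{enumerate}
\item[(i)] the slot loads of $y$ are $x=g(u)$;
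\item[(ii)] $\Des_c(y)\le k_0$ for every college $c$;
\item[(iii)] $L$ is positive definite, and $\diag(\pi_v)\preceq\delta L$ for every $v\in V_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{The fixed point.}
The variables are $p\in[0,n]^C$, $\mu\in[1/n,1]^S$, and acceptance rates $z_{v,\ell}\in[0,1]$ for $v\in V$ and $0\le\ell\le H$. Split student $s$ into layers $0,\dots,H+1$ with masses
\[
\omega_0(s)=1-\mu_s,\qquad
\omega_\ell(s)=2^{-\ell}\mu_s\quad(1\le\ell\le H),\qquad
\omega_{H+1}(s)=2^{-H}\mu_s .
\]
These sum to $1$. Layer $H+1$ stays unmatched. Every other layer moves down her preference list. Slot $v=(c,j)$ keeps the fraction $\lambda(s,v)z_{v,\ell}$ of the mass that reaches $c$. Formally, for $\ell\le H$ let
\[
\alpha_\ell(s,v)=\omega_\ell(s)\,\lambda(s,v)\prod_{c'\succ_s c}\Bigl(1-\sum_{i}\lambda\bigl(s,(c',i)\bigr)z_{(c',i),\ell}\Bigr),
\qquad
y_\ell(s,v)=z_{v,\ell}\,\alpha_\ell(s,v).
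\]
Put $y_{H+1}(s,v)=0$ for $v\in V$. In every layer put $y_\ell(s,\emptyset)=\omega_\ell(s)-\sum_{v\in V}y_\ell(s,v)$. Then $y=\sum_\ell y_\ell$ is a fractional seating.

Each slot sets aside $K$ units of demand in each layer and presents the rest to its region. For $\ell\le H$ define
\[
D_{v,\ell}=\sum_s\alpha_\ell(s,v),\qquad
u_{v,\ell}=\max\{D_{v,\ell}-K,0\},\qquad
u_v=\sum_{\ell=0}^H u_{v,\ell},\qquad
x_{v,\ell}=g_v(u)\frac{u_{v,\ell}}{u_v},
\]
with $x_{v,\ell}=0$ if $u_v=0$. Since $0\le x_{v,\ell}\le u_{v,\ell}$, this quantity is continuous also where $u_v=0$. Update $p$ by \eqref{eq:update}, and update the other variables by
\[
z_{v,\ell}\ \mapsto\ \frac{x_{v,\ell}}{\max\{D_{v,\ell},K\}},
\qquad
\mu_s\ \mapsto\ \min\Bigl\{1,\ \frac1n+K\sum_{v\in V}\frac{\alpha_0(s,v)}{\max\{D_{v,0},K\}}\Bigr\}.
\]
This is a continuous map from a compact box to itself. By Brouwer's theorem it has a fixed point, which we now fix.

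\medskip\noindent
\textbf{Loads.}
A slot with an empty interval has no demand, so $(p,u)$ is balanced. We have $\sum_s y_\ell(s,v)=z_{v,\ell}D_{v,\ell}=x_{v,\ell}$, where both sides vanish if $D_{v,\ell}\le K$. Summing over $\ell$ proves (i).

\medskip\noindent
\textbf{Desire.}
The update of $\mu$ gives $\sum_s\mu_s\le1+K|V|\le K2^H$, so layer $H+1$ has total mass at most $K$. If $s$ is eligible for $c$ and $\ell\le H$, then the part of her layer $\ell$ that ends below $c$ is $\sum_j\bigl(\alpha_\ell(s,(c,j))-y_\ell(s,(c,j))\bigr)$. These differences are nonnegative for all students. Using $D_{v,\ell}\le K+u_{v,\ell}$, we obtain
\[
\Des_c(y)\le K+\sum_j\sum_{\ell=0}^H\bigl(D_{(c,j),\ell}-x_{(c,j),\ell}\bigr)
\le K+\tau(H+1)K+\Rej_c(u)\le k_0 .
\]
This proves (ii).

\medskip\noindent
\textbf{Connectivity.}
Since $y(s,\emptyset)\ge\omega_{H+1}(s)>0$ for all $s$, the matrix $L$ is positive definite. Call $(v,\ell)$ \emph{active} if $\ell\le H$ and $x_{v,\ell}>0$. In that case $D_{v,\ell}>K$, and we put
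\[
\pi_{v,\ell}=y_\ell(\cdot,v)/x_{v,\ell}=\alpha_\ell(\cdot,v)/D_{v,\ell}.
\]
Every active pair satisfies
\begin{equation}
\label{eq:spread}
\pi_{v,\ell}(s)\le\frac2K\,\omega_{\ell+1}(s)\qquad\text{for all }s .
\end{equation}
For $\ell\ge1$, this holds because $\alpha_\ell(s,v)\le\omega_\ell(s)\le2\omega_{\ell+1}(s)$. For $\ell=0$, the number $K\pi_{v,0}(s)$ is at most each of the two terms of the minimum that defines $\mu_s$. So it is at most $\mu_s=2\omega_1(s)$.

Fix $f\in\mathbb{R}^S$. Let $\bar f_{v,\ell}=\langle\pi_{v,\ell},f\rangle$ for active pairs. Let $\bar f_{v,\ell}=0$ for all other pairs, including those with $v=\emptyset$. Define
\[
\mathcal E_\ell=\sum_s\sum_{v\in V\cup\{\emptyset\}}y_\ell(s,v)\bigl(f_s-\bar f_{v,\ell}\bigr)^2,
\qquad
M_\ell=\max_{v:\,(v,\ell)\text{ active}}\Bigl(\sum_s\pi_{v,\ell}(s)f_s^2\Bigr)^{1/2},
\]
where an empty maximum is $0$. In particular $M_{H+1}=0$, and $|\bar f_{v,\ell}|\le M_\ell$ always. A mean minimizes the squared deviation, so \eqref{eq:energy} gives $\sum_\ell\mathcal E_\ell\le f^{\top}Lf$.

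Take an active pair $(v,\ell)$. Draw $s$ from $\pi_{v,\ell}$, and then draw $v'\in V\cup\{\emptyset\}$ with probability $y_{\ell+1}(s,v')/\omega_{\ell+1}(s)$. By \eqref{eq:spread}, the outcome $(s,v')$ has probability at most $2y_{\ell+1}(s,v')/K$. Minkowski's inequality gives
\[
\bigl(\E f_s^2\bigr)^{1/2}
\le\bigl(\E(f_s-\bar f_{v',\ell+1})^2\bigr)^{1/2}+\bigl(\E\bar f_{v',\ell+1}^{\,2}\bigr)^{1/2}
\le\sqrt{2\mathcal E_{\ell+1}/K}+M_{\ell+1}.
\]
Hence $M_\ell\le M_{\ell+1}+\sqrt{2\mathcal E_{\ell+1}/K}$. Iterating and applying the Cauchy--Schwarz inequality yields
\[
M_\ell^2\le\frac{2(H+1)}K\sum_{i=1}^{H+1}\mathcal E_i\le\delta\,f^{\top}Lf .
\]
Each $\pi_v$ is a convex combination of the vectors $\pi_{v,\ell}$ of active pairs. So $\sum_s\pi_v(s)f_s^2\le\delta f^{\top}Lf$, which proves (iii).
\end{proof}

\section{Rounding to an Exactly Feasible Matching}
\label{sec:rounding}

We round in two stages. We first choose integer loads and adjust the fractional seating to meet them exactly. We then make the seating integral. Apart from textbook results, we use the following three facts. Matrix norms are operator norms.

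\begin{fact}[\citealp{Ban98}]
\label{fact:ban}
Let $\mathcal K\subseteq\mathbb{R}^D$ be a convex body of standard Gaussian measure at least $1/2$. For any finite family of vectors $\xi_i\in\mathbb{R}^D$ with $\|\xi_i\|_2\le1/5$, there are signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_i\xi_i\in\mathcal K$.
\end{fact}

\begin{fact}[\citealp{LP91,Buch01}]
\label{fact:nck}
For real symmetric matrices $A_i$, independent standard Gaussians $\gamma_i$ and an integer $\Lambda\ge1$,
\[
\E\tr\Bigl[\Bigl(\sum_i\gamma_iA_i\Bigr)^{2\Lambda}\Bigr]\le(2\Lambda)^{\Lambda}\tr\Bigl[\Bigl(\sum_iA_i^2\Bigr)^{\Lambda}\Bigr].
\]
\end{fact}

\begin{fact}[\citealp{KS96}]
\label{fact:cuts}
An undirected graph with at most $M$ vertices, nonnegative edge weights and minimum cut $\kappa_*>0$ has at most $M^{2i}$ cuts of weight at most $i\kappa_*$, for every integer $i\ge1$.
\end{fact}

\subsection{Choosing Integer Loads}

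Set
\[
\Lambda=\bigl\lceil\ln\bigl(8Rm(m+5)+8|V|\bigr)\bigr\rceil,
\qquad
K=2\cdot10^7(H+1)R\Lambda,
\]
so that $\delta R\Lambda=10^{-7}$. Take $p$, $u$ and $y$ from Proposition~\ref{prop:fractional}.

A \emph{configuration} of region $r$ is the restriction to $V_r$ of $g(u')$, for a rounding $u'$ of $u$. By property (i), the restriction of $x$ to $V_r$ is a convex combination of all the configurations, with positive weights. So configurations vanish outside $V_+$. By \eqref{eq:diam}, two configurations of a region differ by at most $R$ in $\ell_1$-norm. Choosing one configuration in each region gives a vector $g(u')$ for some rounding $u'$. In this subsection, sums over slots range over $V_+$.

\begin{lemma}
\label{lem:balance}
For $v\in V_+$, let $a_v$ be vectors with $\|a_v\|_2^2\le\delta$. Let $B_v$ be positive semidefinite matrices with $\|B_v\|\le\delta$, $\tr B_v\le m+5$ and $\sum_vx_vB_v\preceq I$. Then there is a rounding $u'$ of $u$ such that $q=g(u')$ satisfies
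\[
\Bigl\|\sum_v(q_v-x_v)B_v\Bigr\|\le\frac1{16}
\qquad\text{and}\qquad
\Bigl|\Bigl\langle a_{v'},\sum_v(q_v-x_v)a_v\Bigr\rangle\Bigr|\le\frac1{16}\quad\text{for all }v'\in V_+ .
\]
\end{lemma}

\begin{proof}
For any vector in place of $q$, call the left-hand sides its \emph{errors}. For large $h$, we can give every region a list of $2^h$ configurations, with repetitions, such that the vector $x^{(h)}$ of list averages has errors at most $1/100$. We halve all lists repeatedly and keep the errors below $1/16$.

Suppose that the lists have length $2^j$ with $j\ge1$, and that their average $x^{(j)}$ has errors at most $1/16$. Then $\sum_vx^{(j)}_vB_v\preceq2I$. Split every list into pairs $(q^i,\tilde q^i)$, viewed as vectors that vanish outside the region. There are at most $m2^{j-1}$ pairs in total. Keep $q^i$ if $\sigma_i=1$ and keep $\tilde q^i$ if $\sigma_i=-1$. Then
\[
x^{(j-1)}=x^{(j)}+2^{-j}\sum_i\sigma_i(q^i-\tilde q^i).
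\]

Put $A_i=\sum_v(q^i_v-\tilde q^i_v)B_v$ and $\psi_i=\sum_v(q^i_v-\tilde q^i_v)a_v$, so that $\|\psi_i\|_2\le R\sqrt\delta$. Separating the positive and negative coefficients gives $A_i=P-P'$, where $P$ and $P'$ are positive semidefinite with norm at most $R\delta$. Hence
\[
A_i^2\preceq2P^2+2(P')^2\preceq2R\delta\sum_v|q^i_v-\tilde q^i_v|\,B_v .
\]
We have $|q^i_v-\tilde q^i_v|\le q^i_v+\tilde q^i_v$ and $\sum_i(q^i+\tilde q^i)=2^jx^{(j)}$. With $\beta=(4R\delta2^j)^{1/2}$, it follows that
\[
\Bigl\|\sum_iA_i^2\Bigr\|\le\beta^2,
\qquad
\tr\sum_iA_i^2\le m2^{j-1}\cdot2R\delta\cdot R(m+5)\le\beta^2Rm(m+5).
\]

Let $\zeta=\sqrt{6\Lambda}$, and consider the closed convex set
\[
\mathcal K=\Bigl\{(\gamma,\gamma'):\ \Bigl\|\sum_i\gamma_iA_i\Bigr\|\le\zeta\beta,\quad|\langle a_v,\gamma'\rangle|\le\zeta\sqrt\delta\ \text{ for all }v\in V_+\Bigr\}.
\]
By Fact~\ref{fact:nck} and Markov's inequality, a standard Gaussian point violates the first condition with probability at most $Rm(m+5)3^{-\Lambda}\le1/8$. It violates one of the others with probability at most $2|V|e^{-3\Lambda}\le1/4$. So the intersection of $\mathcal K$ with a large ball has Gaussian measure at least $1/2$.

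Apply Fact~\ref{fact:ban} to the vectors $\xi_i=\frac18\bigl(\mathbf e_i,\ \psi_i/(R\sqrt\delta)\bigr)$, where $\mathbf e_i$ is the $i$-th unit vector. Their norms are at most $\sqrt2/8<1/5$. We obtain signs with
\[
\Bigl\|\sum_i\sigma_iA_i\Bigr\|\le8\zeta\beta,
\qquad
\Bigl|\Bigl\langle a_v,\sum_i\sigma_i\psi_i\Bigr\rangle\Bigr|\le8\zeta R\delta\quad\text{for all }v\in V_+ .
\]
This step increases the first error by at most $16\zeta\sqrt{R\delta}\,2^{-j/2}$ and the others by at most $8\zeta R\delta\,2^{-j}$. Summed over all $j\ge1$, each increase is at most $39\sqrt{6\Lambda R\delta}<0.031$. The errors therefore stay below $0.041<1/16$ throughout, and $q=x^{(0)}$ is as required.
\end{proof}

\begin{proposition}
\label{prop:loads}
There are a rounding $u'$ of $u$ and a fractional seating $y'$ with the following properties, where $q=g(u')$.
\begin{enumerate}
\item[(i)] The slot loads of $y'$ are exactly $q$.
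\item[(ii)] $\Des_c(y')\le2k_0$ for every college $c$.
\item[(iii)] Let $U$ be a nonempty set of slots with $q_v\ge1$ for all $v\in U$, and let $y'(s,U)=\sum_{v\in U}y'(s,v)$. Then
\[
\kappa(U):=\sum_sy'(s,U)\bigl(1-y'(s,U)\bigr)\ge1/6 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Choice of $q$.}
For $v\in V_+$, let $\chi_{v,c}$ be the $\pi_v$-probability of the students who are eligible for $c$ and prefer $c$ to $v$. Put $a_v=L^{-1/2}\pi_v$. Let $B_v$ be block diagonal with the three blocks
\[
L^{-1/2}\Gamma_vL^{-1/2},\qquad\diag(\pi_v),\qquad\diag\bigl((\chi_{v,c}/k_0)_{c\in C}\bigr).
\]

We check the hypotheses of Lemma~\ref{lem:balance}. Both $\pi_v\pi_v^{\top}$ and $\Gamma_v$ lie between $0$ and $\diag(\pi_v)$, and $\diag(\pi_v)\preceq\delta L\preceq\delta I$. Also $1/k_0\le\delta$. So $\|a_v\|_2^2\le\delta$ and $\|B_v\|\le\delta$. The inequality $\sum_vx_vB_v\preceq I$ holds block by block, by \eqref{eq:L}, by the row sums of $y$, and by $\Des_c(y)\le k_0$.

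For the trace, let $f^{\top}Lf=1$. Then $|\langle\pi_v,f\rangle|\le\sqrt\delta\le1$ for all $v\in V_+$. Row $s$ of $y$ sums to $1$, so by \eqref{eq:energy} the value $f_s$ lies within distance $1$ of $0$ or of some $\langle\pi_v,f\rangle$. Thus $|f_s|\le2$. Since $(L^{-1})_{ss}=\max\{f_s^2:f^{\top}Lf=1\}$, the first block has trace at most $\sum_s\pi_v(s)(L^{-1})_{ss}\le4$. Hence $\tr B_v\le4+1+m$.

Take $u'$ and $q$ from Lemma~\ref{lem:balance}. Define the rescaled array $y^q$ by $y^q(s,v)=q_v\pi_v(s)$ for $v\in V_+$ and $y^q(s,\emptyset)=y(s,\emptyset)$, with all other entries $0$. Define also
\[
L^q=\diag\bigl(y(\cdot,\emptyset)\bigr)+\sum_vq_v\Gamma_v,
\qquad
\eta=\sum_v(q_v-x_v)\pi_v,
\qquad
\varphi=L^{-1}\eta .
\]
The array $y^q$ has slot loads $q$, and its row $s$ sums to $1+\eta_s$. The conclusions of the lemma give
\[
L^q\succeq\tfrac{15}{16}L,
\qquad
|\eta_s|\le\tfrac1{16},
\qquad
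\Des_c(y^q)\le\tfrac{17}{16}k_0,
\qquad
|\langle\pi_v,\varphi\rangle|\le\tfrac1{16}.
\]
By \eqref{eq:L}, we have $\varphi_s=\eta_s+\sum_vy(s,v)\langle\pi_v,\varphi\rangle$. Hence $|\varphi_s|\le1/8$ for all $s$.

\medskip\noindent
\textbf{Repairing the row sums.}
Consider the graph on $S\cup\{\emptyset\}$ with edge weights $W_{st}=\sum_vx_v\pi_v(s)\pi_v(t)$ for distinct students $s,t$, and $W_{s\emptyset}=y(s,\emptyset)$. Define $W^q$ in the same way with $q$ in place of $x$. With $\varphi_\emptyset=0$, we have $\eta_s=(L\varphi)_s=\sum_tW_{st}(\varphi_s-\varphi_t)$. A set $T\subseteq S$ has cut weights $\mathbf 1_T^{\top}L\mathbf 1_T$ and $\mathbf 1_T^{\top}L^q\mathbf 1_T$ in the two graphs. Therefore
\[
\Bigl|\sum_{s\in T}\eta_s\Bigr|
=\Bigl|\sum_{s\in T,\ t\notin T}W_{st}(\varphi_s-\varphi_t)\Bigr|
\le\tfrac14\mathbf 1_T^{\top}L\mathbf 1_T
\le\tfrac12\mathbf 1_T^{\top}L^q\mathbf 1_T .
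\]
By the max-flow min-cut theorem, there is a flow within the capacities $W^q/2$ that has net outflow $\eta_s$ at each student $s$, with $\emptyset$ taking up the balance. Equivalently, there are numbers $\theta_{st}=-\theta_{ts}\in[-\frac12,\frac12]$ with $\sum_{t\in S\cup\{\emptyset\},\,t\ne s}W^q_{st}\theta_{st}=\eta_s$ for all $s\in S$. Put
\[
y'(s,v)=y^q(s,v)\Bigl(1-\sum_{t\in S}\pi_v(t)\theta_{st}\Bigr)\quad(v\in V_+),
\qquad
y'(s,\emptyset)=y^q(s,\emptyset)(1-\theta_{s\emptyset}),
\]
with all other entries $0$. Every row of $y'$ sums to $1$. Since $\theta$ is antisymmetric, the slot loads are still $q$. Moreover $\frac12y^q\le y'\le\frac32y^q$ entrywise. So $y'$ is a fractional seating that satisfies (i) and (ii).

\medskip\noindent
\textbf{Cuts.}
Let $U$ be as in (iii), and put $f_s=y'(s,U)$. In the next display $v$ ranges over $V\cup\{\emptyset\}$. A mean minimizes the squared deviation, so
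\[
f^{\top}L^qf\le\sum_{s,v}y^q(s,v)\bigl(f_s-\mathbf 1[v\in U]\bigr)^2
\le2\sum_{s,v}y'(s,v)\bigl(f_s-\mathbf 1[v\in U]\bigr)^2=2\kappa(U).
\]
Pick $v\in U$. Since $q_v\ge1$, the display gives $\sum_s\pi_v(s)(1-f_s)^2\le2\kappa(U)$. It also gives
\[
\sum_s\pi_v(s)f_s^2\le\delta f^{\top}Lf\le4\delta\kappa(U)\le\kappa(U).
\]
Adding the two bounds and using $f_s^2+(1-f_s)^2\ge1/2$ yields $3\kappa(U)\ge1/2$.
\end{proof}

\subsection{Seating the Students}

\begin{proposition}
\label{prop:seat}
Let $M=|V|+1$ and $N=\lceil210\ln M\rceil$. There is a seating with slot loads exactly $q$ in which every college is desired by at most $8Nk_0$ of its eligible students.
\end{proposition}

\begin{proof}
Let $\Omega=\{v\in V:q_v\ge1\}\cup\{\emptyset\}$. Put $q_\emptyset=n-\sum_{v\in V}q_v=\sum_sy'(s,\emptyset)$, which is a nonnegative integer. If $\Omega=\{\emptyset\}$, then $y'$ is already integral and we are done.

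Otherwise, give each pair of distinct $v,v'\in\Omega$ the weight $\sum_sy'(s,v)y'(s,v')$. In this graph a nonempty proper subset $U\subset\Omega$ has cut weight $\kappa(U)$, defined by the same formula as before. One side of every cut avoids $\emptyset$, so the minimum cut $\kappa_*$ is at least $1/6$.

Each student $s$ makes $2N$ independent draws from the distribution $y'(s,\cdot)$, grouped into $N$ pairs. Call $U$ \emph{overloaded} if more than $q(U)=\sum_{v\in U}q_v$ students have all their draws in $U$. Only nonempty proper subsets can be overloaded.

Fix such a set $U$ and write $f_s=y'(s,U)$, so that $\sum_sf_s=q(U)$. Let $Z$ count the pairs with both draws in $U$. It is a sum of independent indicators with
\[
\E Z=N\sum_sf_s^2=N\bigl(q(U)-\kappa(U)\bigr),
\qquad
\operatorname{Var}Z=N\sum_sf_s^2(1-f_s^2)\le2N\kappa(U).
\]
If $U$ is overloaded, then $Z\ge Nq(U)$. By Bernstein's inequality, this has probability at most $\exp(-3N\kappa(U)/14)\le\exp(-N\kappa(U)/5)$. By Fact~\ref{fact:cuts}, for each $i\ge1$ at most $2M^{2(i+1)}\le2M^{4i}$ sets have $i\kappa_*\le\kappa(U)<(i+1)\kappa_*$. So the probability that some set is overloaded is at most
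\[
\sum_{i\ge1}2M^{4i}e^{-Ni/30}\le\sum_{i\ge1}2M^{-3i}\le2/7 .
\]

For a college $c$, count the draws of its eligible students that these students rank below $c$. This is a sum of independent indicators with mean $2N\Des_c(y')\le4Nk_0$. By the Chernoff bound, it exceeds $8Nk_0$ with probability at most $e^{-4Nk_0/3}\le1/(2m)$.

Hence there is an outcome with no overloaded set in which all $m$ counts are at most $8Nk_0$. By Hall's theorem, every student can be placed at one of her draws so that each $v\in\Omega$ receives at most $q_v$ students. The numbers $q_v$ sum to $n$ over $\Omega$, so all of them are met exactly. An eligible student who desires $c$ contributes to the count of $c$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y$ be the matching of the seating in Proposition~\ref{prop:seat}. Its slot loads are $g(u')$, and $u'$ vanishes wherever $u$ does. By Lemma~\ref{lem:certificate}, $Y$ is feasible.

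Fix a college $c$. If $p_c<n$, then balance and \eqref{eq:diam} give $\Rej_c(u')\ge3R>0$. By Lemma~\ref{lem:certificate} and heredity, no student of rank greater than $\lceil p_c\rceil$ blocks with $c$. If $p_c=n$, there is no such student. So a student who blocks with $c$ is either eligible for $c$ or is the one student of rank $\lceil p_c\rceil$. Hence $Y$ satisfies ST-$k$ with $k=8Nk_0+1$.

Finally, $|V|\le m^2$ gives $N,H=O(\log(2m))$ and $\Lambda=O(\log(2m\Delta))$. Therefore
\[
k=O(N\tau H^2R\Lambda)=O\bigl(\tau^3\Delta\log^3(2m)\log(2m\Delta)\bigr). \qedhere
\]
\end{proof}

\begin{remark}[Nearly Common Priorities]
Suppose that each college has its own order on $S$, in which every rank differs from the regional rank by at most $t$. Construct $Y$ from the regional orders. Every student at $c$ has regional rank at most $\lceil p_c\rceil$. So anyone who has justified envy at $c$ under the order of $c$ has regional rank at most $\lceil p_c\rceil+2t$. Claims do not depend on priorities. Hence at most $k+2t$ students have justified envy or a claim at any one college.
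\end{remark}

\section{Full Non-Wastefulness with Few Blocking Students}

The same cutoffs, used without layers, remove all waste. The price is a bound on the total number of blocking students in place of a polylogarithmic bound at each college.

\begin{theorem}
\label{thm:nw}
Consider a regional instance in which every region has at most $\tau$ colleges and sensitivity at most $\Delta$. There is a feasible, non-wasteful matching in which at most $10\tau^2\Delta m$ students belong to blocking contracts. In particular, it satisfies ER-$(10\tau^2\Delta m)$ together with NW-$\ell$ for every $\ell$.
\end{theorem}

\begin{proof}
For $p\in[0,n]^C$ and $v=(c,j)$, put
\[
y(s,v)=\lambda(s,v)\prod_{c'\succ_sc}\Bigl(1-\sum_i\lambda\bigl(s,(c',i)\bigr)\Bigr),
\qquad
u_v=\sum_sy(s,v),
\]
and give the remaining mass of $s$ to $\emptyset$. By Brouwer's theorem, the update \eqref{eq:update} has a fixed point, and there $(p,u)$ is balanced. By the integrality of bipartite flows, some seating within the support of $y$ has slot loads that form a rounding of $u$. We modify this seating in three steps.
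\begin{enumerate}
\item From each region $r$, remove any student seated there whose rank is $\lceil p_c\rceil$ for some $c\in r$. Let $u'$ be the resulting slot loads.
\item In each slot $v$, keep $g_v(u')$ students and remove the others.
\item Let the removed students choose one at a time. Each takes her best college that keeps the matching feasible, if there is one.
\end{enumerate}
Step 1 removes at most $|r|\le\tau$ students from region $r$. By \eqref{eq:lip} and \eqref{eq:diam}, $|\Rej_c(u')-\Rej_c(u)|\le4R$. So $\Rej_c(u')\le9R$ for all $c$, and $\Rej_c(u')>0$ whenever $p_c<n$. In total at most $m+9Rm\le10Rm$ students are removed. By Lemma~\ref{lem:certificate}, the matching is feasible after Step 2, and it stays feasible in Step 3.

Let $s$ be a student who was never removed, and suppose that she desires $c\in r$. Then $y$ gives her positive mass below $c$, so $\rho_c(s)>p_c$. Hence $p_c<n$ and $\rho_c(s)\ge\lceil p_c\rceil$. By Lemma~\ref{lem:certificate}, the students of rank at most $\lceil p_c\rceil$ who are in $r$ after Step 2 leave no room at $c$. By Step 1 none of them has rank $\lceil p_c\rceil$, so they all precede $s$. They keep their seats in Step 3. Thus $(s,c)$ does not block, and in particular $s$ has no claim.

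If a removed student desires $c$, then adding her to $c$ was infeasible at her turn. By heredity, moving her to $c$ is infeasible at the end. So no student has a claim, and only removed students can block.
\end{proof}

\section{Conclusion}

We have shown that envy and waste can be made rare at the same time without changing any capacity, provided that the constraints act on disjoint regions of bounded size and bounded sensitivity, each with one priority order. For sizes one and two, and for every larger fixed bound on $\tau$ and $\Delta$, the worst-case number of blocking students per college lies between $\Omega(\log m)$ and $O(\log^4m)$. It does not grow with the number of students.

Several questions remain. First, the exponent of the logarithm is open, and our constants are far too large for practical use. Second, both existence proofs rely on Brouwer's theorem, and we do not know whether such matchings can be found in polynomial time. Third, we do not know whether Theorems~\ref{thm:main} and~\ref{thm:nw} can be combined into full non-wastefulness with ER-$k$ for polylogarithmic $k$. Finally, our results do not cover overlapping regions or siblings with joint preferences.

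\end{document}
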